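\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}

\title{The H-Infinity Value of Delayed Communication\\
Is Not Always Exponentially Small}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask how much the optimal cost of decentralized H-Infinity model matching
drops when the agents may exchange measurements with a delay of $N$ steps.
For Megretski's two-agent example with a non-rational optimum, we find the
optimal cost and the unique optimal model in closed form for every $N$. The
drop is asymptotic to $\sqrt2\,\pi^3/(16(\pi+2)N^2)$. For every problem in
his larger two-agent family, the drop has exact order $N^{-2\ell}$ with an
explicit integer $\ell\ge1$, and we find the leading constant when $\ell=1$.
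For every well-posed problem with stable rational data the drop is
$O(N^{-2})$, so the example attains the slowest possible rate.
\end{abstract}

\subsection*{Notation and terminology}
The open unit disc and the unit circle are $\mathbb D$ and $\mathbb T$, and
$j$ is the imaginary unit. A function $G$ is {\sl real symmetric} if
$G(\bar w)=\overline{G(w)}$. Following \cite{Meg}, we write
$\mathbf H^\infty$ for the bounded real symmetric analytic functions on
$\mathbb D$, and $\mathbf{RA}$ for the rational ones among them. Subscripts
give matrix dimensions, and $\|G\|_\infty=\sup_{\mathbb D}\sigma_{\max}(G)$.
Multiplication by $w$ is the one-step delay. The usual complex Hardy spaces
are $H^1$ and $H^2$. A prime denotes Hermitian conjugation, a dot denotes
differentiation, and
\[
I=\begin{bmatrix}1&0\\0&1\end{bmatrix},\qquad
J=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad [x]_-=\max\{-x,0\}.
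\]
The set of diagonal elements of $\mathbf H^\infty_{k\times k}$ is
$\mathcal D$. For $N\ge0$, $\mathcal D_N$ consists of those
$Q\in\mathbf H^\infty_{k\times k}$ whose off-diagonal entries belong to
$w^N\mathbf H^\infty$.

Functions on $\mathbb T$ are identified with $2\pi$-periodic functions of
$\theta$, where $w=e^{j\theta}$. For these,
$\langle f,g\rangle=\int_{-\pi}^{\pi}fg\,d\theta$,
$\|f\|_1=\langle|f|,1\rangle$, and $\dist$ is the distance in the norm
$\|\cdot\|_1$. If $\xi$ is real, even and square integrable, $\mathcal H\xi$
is the real symmetric function in $H^2$ with real part $\xi$ on $\mathbb T$.
We write $Y\equiv Z\pmod b$ when $Y-Z$ vanishes at every zero of $b$ in
$\mathbb D$, to at least the same order as $b$.

\section{Introduction}
Let $L_0,L_1,L_2$ be matrices over $\mathbf{RA}$, with dimensions such that
$L_0+L_1QL_2$ is defined for $k$-by-$k$ matrices $Q$. Assume that they are
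{\sl well-posed}:
\begin{equation}\label{wp}
L_1(w)'L_1(w)>0,\qquad L_2(w)L_2(w)'>0\qquad(w\in\mathbb T).
\end{equation}
We compare the two optimal costs
\[
\gamma=\min_{Q\in\mathcal D}\|L_0+L_1QL_2\|_\infty,\qquad
\gamma_N=\min_{Q\in\mathcal D_N}\|L_0+L_1QL_2\|_\infty .
\]
Both minima exist, by (\ref{wp}) and Montel's theorem. In the first problem
each of $k$ agents sees only its own measurement. In the second it also
receives all the other measurements, $N$ steps late. Thus
$\gamma_0\le\gamma_1\le\dots\le\gamma$, and $\gamma-\gamma_N$ is the
{\sl value} of a communication network with delay $N$. Problems of both kinds
arise from quadratically invariant feedback design \cite{RL}.

If the H2 norm is used instead, this value is always exponentially small.
Indeed, the H2 optimal diagonal $Q_*$ is rational and stable, by
vectorization \cite{RL}. Hence the Fourier coefficients of the gradient
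$L_1'(L_0+L_1Q_*L_2)L_2'$ decay geometrically, and those with non-negative
index have zero diagonal. Adding $\Delta\in\mathcal D_N$ to $Q_*$ therefore
changes the squared cost by at least
$c\|\Delta\|_2^2-C\varrho^N\|\Delta\|_2\ge-C^2\varrho^{2N}/(4c)$, with
$c>0$ and $\varrho<1$ independent of $N$.

For the H-Infinity norm, Megretski \cite{Meg} found a family of two-agent
problems whose optimal diagonal $Q$ is not rational. It is built from the
conformal map of $\mathbb D$ onto a lens, and it has branch points on
$\mathbb T$ that correspond to the corners of the lens. We ask what becomes
of this solution when the two agents are given a slow link, and how much the
link is worth. For his main example we solve the delayed problem exactly, for
every delay (Theorem~\ref{t1}). For his entire family we show that the value
of the link decays like an even power of $1/N$, and we determine the power
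(Theorem~\ref{t2}). Finally, no well-posed problem has a decay slower than
$N^{-2}$ (Theorem~\ref{t3}).

The closest earlier work on $\gamma_N$ is by Matni \cite{Mat}. Building on
the H2 theory of Lamperski and Doyle \cite{LD}, he reduces the problem with a
fixed delay to a linear matrix inequality whose size grows with $N$.
Convergent finite-dimensional approximations of structured problems are
developed in \cite{QSVK}, and nested structures have an exact
finite-dimensional solution \cite{Sch}. We do not know of an earlier sharp
rate for $\gamma-\gamma_N$. Our examples turn on the difference between
constraining a finite Toeplitz matrix by two discs and constraining its
symbol by their intersection. Related gaps are studied by Beckermann and
Crouzeix \cite{BC} for general operators, and by Courtney and Sarason
\cite{CS} for self-adjoint Toeplitz matrices.

Several tools are borrowed. The symmetrization and the lens come from
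\cite{Meg}, where the conformal mapping method is credited to Tannenbaum.
Passing to the boundary values of a logarithm is a classical device in the
Markov moment problem \cite{KN}. The integral remainder in Lemma~\ref{l3}
follows Bernstein's treatment of $|x|$. The sign argument used with it is
that of Favard, Akhiezer and Krein, whose non-symmetric form was studied by
Babenko \cite{Bab}. That the error of approximation in the mean is a sum of
contributions of the corners goes back to Nikol'skii. See \cite{Tim} for this
classical approximation theory.

\section{Main Results}
The lens is $\Omega_r=\{g\in\mathbb C:\ |1+g|<r,\ |1-g|<r\}$, where $r>1$.
Our starting point is a coordinate which straightens both of its discs at
once.

\begin{lem}\label{l1}
Let $\beta\in(0,\pi/2)$ and $r=1/\cos\beta$. The function
\[
\varphi_\beta(\zeta)=\tan\beta\,\tan(\zeta/2)
\]
is injective on $|\re\zeta|<\pi$. It maps the strip
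$\beta-\pi<\re\zeta<\beta$ onto the disc $|1+g|<r$, and the strip
$-\beta<\re\zeta<\pi-\beta$ onto the disc $|1-g|<r$.
\end{lem}

The conformal map of $\mathbb D$ onto $\Omega_r$ used in \cite{Meg} is
\begin{equation}\label{lens}
F_r(w)=\varphi_\beta\Big(\frac{4\beta}\pi\arctan w\Big)
=j\tan\beta\,\frac{1-V(w)^{2\beta/\pi}}{1+V(w)^{2\beta/\pi}},
\qquad V(w)=\frac{1+jw}{1-jw}.
\end{equation}
Megretski's example is the case $c=0.5$ of the next theorem. For it,
$\gamma=\sqrt2$, and the optimal diagonal model gives
$L_0+L_1Q=I+F_{\sqrt2}J$ \cite[Theorem~1]{Meg}. With a finite delay, the
fractional power in (\ref{lens}) is replaced by a finite product.

\begin{thm}\label{t1}
Let $L_0=I+cwJ$, $L_1=w^2J$, $L_2=I$, where $c>0$. For $N\ge0$ put
$n=1+\lceil N/2\rceil$. Then $\gamma_N=1/\cos\alpha_N$, where $\alpha_N$ is
the unique solution in $(0,\pi/2)$ of
\begin{equation}\label{exact}
\tan\alpha_N\,\sin\frac{\alpha_N}n=c\,\sin\frac\pi{2n}.
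\end{equation}
The optimal $Q_N\in\mathcal D_N$ is unique and rational. It is determined by
\[
L_0(w)+L_1(w)Q_N(w)=I+\frac{G(w)+G(-w)}2\,I+\frac{G(w)-G(-w)}2\,J,
\]
where, with $t_i=(2i-n-1)\pi/(2n)$,
\[
G=j\tan\alpha_N\,\frac{1-\rho}{1+\rho},\qquad
\rho(w)=\prod_{i=1}^n
\frac{1+we^{j(t_i+\alpha_N/n)}}{1+we^{j(t_i-\alpha_N/n)}}.
\]
In particular, for $c=0.5$,
\begin{equation}\label{const}
\lim_{N\to\infty}N^2\big(\sqrt2-\gamma_N\big)
=\frac{\sqrt2\,\pi^3}{16(\pi+2)}\approx0.533.
\end{equation}
\end{thm}

For $c=0.5$ this gives the centralized cost
$\gamma_0=(1+\sqrt{17})/4\approx1.281$, followed by
$\gamma_1=\gamma_2\approx1.381$.

The example belongs to the family
\begin{equation}\label{fam}
L_0=I+aJ,\qquad L_1=bJ,\qquad L_2=I,
\end{equation}
in which $a$ and $b$ satisfy the following assumption.

\medskip
\noindent{\bf (A)} $a,b\in\mathbf{RA}$, $b$ has no zeros on $\mathbb T$, and
there is no $S\in\mathbf{RA}$ for which $a+bS$ is constant.
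\medskip

\noindent By \cite[Theorem~2]{Meg}, under (A) we have $\gamma>1$, and the
unique optimal diagonal model is $S_*I$, where $a+bS_*=F_\gamma\circ p$ for a
non-constant finite Blaschke product $p\in\mathbf{RA}$. Let $d$ be the degree
of $p$, and put
\[
\alpha=\arccos\frac1\gamma,\qquad \sigma=\sign\re p,\qquad
\omega=1+\gamma\cosh\Big(\frac{2\alpha}\pi\log|V\circ p|\Big),
\]
where $\sigma$ and $\omega$ are functions on $\mathbb T$. The function
$\sigma$ is even. It jumps at $2d$ points $\theta_1,\dots,\theta_{2d}$, the
frequencies at which the optimum passes through a corner of the lens. None of
them is $0$ or $\pi$, because $p(1)$ and $p(-1)$ are real.

Let $\lambda_1,\dots,\lambda_m$ be the zeros of $b$ in $\mathbb D$, listed
with multiplicity. Put
$D(\theta)=\prod_i|1-\lambda_ie^{j\theta}|^2$ and
\[
\mathcal S_N=\{q/D:\ q\text{ is a real cosine polynomial of degree}<m+N\},
\]
\[
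\mathcal C=\{s\in\mathcal S_0:\ s\ne0,\ \sigma s\ge0\}.
\]

\begin{thm}\label{t2}
Consider the data (\ref{fam}) under assumption (A). Then $d\le m-1$. Let
$\ell$ be the largest integer with $(2\ell-1)d\le m-1$. There are constants
$c_1,c_2>0$, depending on $a$ and $b$, such that
\begin{equation}\label{order}
c_1N^{-2\ell}\le\gamma-\gamma_N\le c_2N^{-2\ell}\qquad(N\ge1).
\end{equation}
Moreover,
\begin{equation}\label{limit}
\lim_{N\to\infty}N^2(\gamma-\gamma_N)=
\gamma\tan\alpha\cdot\frac{\alpha(\pi^2-4\alpha^2)}3\cdot
\min_{s\in\mathcal C}
\frac{\sum_{i=1}^{2d}|\dot s(\theta_i)|}{\langle|s|,\omega\rangle}.
\end{equation}
\end{thm}

The limit is positive exactly when $\ell=1$. When $d=m-1$, the cone
$\mathcal C$ is a single ray, and no minimization is needed. Every
$\ell\ge1$ occurs: take $b=w^{2\ell}$, and let $a$ be the Taylor polynomial
of $F_{\sqrt2}$ of degree $2\ell-1$. This shrinks the feasible set of
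Megretski's example and keeps its optimum, so $p(w)=w$, $d=1$ and $m=2\ell$.

The last result needs no symmetry and allows any number of agents. It also
shows that little is lost by discarding each agent's own old measurements.

\begin{thm}\label{t3}
For all $L_0,L_1,L_2$ over $\mathbf{RA}$ satisfying (\ref{wp}) there is a
constant $C$ with the following property. For each $N\ge1$, some polynomial
$\bar Q\in\mathcal D$ of degree less than $N$ satisfies
\[
\gamma_N\le\gamma\le\|L_0+L_1\bar QL_2\|_\infty\le\gamma_N+CN^{-2}.
\]
\end{thm}

By (\ref{const}), the exponent $2$ cannot be increased. All proofs are in the
Appendix.

\section{Appendix}
After proving Lemma~\ref{l1}, we rewrite the delayed problem as a moment
problem and construct a dual certificate for it. The three theorems are then
proved in order. The proof of Theorem~\ref{t3} is independent of the rest.

\subsection{Proof of Lemma~\ref{l1}}
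The function $\varphi_\beta$ maps $|\re\zeta|<\pi$ bijectively onto the
complement of the rays $\{jy:\ y\in\mathbb R,\ |y|\ge\tan\beta\}$. These rays
miss both discs. We have
\[
\frac{1+\varphi_\beta(\zeta)}r=\frac{\cos(\zeta/2-\beta)}{\cos(\zeta/2)},
\qquad 2|\cos(\zeta/2)|^2=\cos\re\zeta+\cosh\im\zeta .
\]
So $|1+\varphi_\beta(\zeta)|<r$ is equivalent to
$\cos(\re\zeta-2\beta)<\cos\re\zeta$, that is, to $\sin(\re\zeta-\beta)<0$.
This gives the first strip. The second follows because $\varphi_\beta$ is
odd.

\subsection{Two auxiliary lemmas}
Assume (A), which forces $m\ge1$. We first note that
\begin{equation}\label{orth}
Y\in H^1,\quad Y\equiv0\pmod{w^Nb}\qquad\Longrightarrow\qquad
\re Y\perp\mathcal S_N .
\end{equation}
Indeed, the $\lambda_i$ are symmetric under conjugation, so their Blaschke
product is $B=\prod_i(w-\lambda_i)/(1-\lambda_iw)$, and
$B/D=w^m\prod_i(1-\lambda_iw)^{-2}$ on $\mathbb T$. Hence
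$Y/D\in w^{m+N}H^1$, and $\re Y/D$ has no harmonics of order below $m+N$. For
real symmetric $Y\in H^2$ the converse of (\ref{orth}) also holds, because
each side defines a real subspace of codimension $m+N$.

Let $\mathcal A_N(\beta)$ be the set of pairs $(\xi_+,\xi_-)$ of real even
measurable functions with
\[
\beta-\pi\le\xi_+\le\beta,\qquad-\beta\le\xi_-\le\pi-\beta,\qquad
\xi_+-\xi_-\perp\mathcal S_N .
\]
Call $Q$ {\sl symmetric} if $JQJ=Q$. For such $Q$ put
$G_\pm=a+b(Q_{11}\pm Q_{12})$.

\begin{lem}\label{l2}
Consider (\ref{fam}) under (A). Let $\beta\in(0,\pi/2)$, $r=1/\cos\beta$, and
suppose that all $a(\lambda_i)$ lie in $\Omega_r$. The formula
$G_\pm=\varphi_\beta\circ\mathcal H\xi_\pm$ gives a bijection between the
symmetric $Q\in\mathcal D_N$ with $\|L_0+L_1Q\|_\infty\le r$ and the pairs in
$\mathcal A_N(\beta)$ with
\begin{equation}\label{interp}
\mathcal H\xi_+\equiv2\arctan(a\cot\beta)\pmod b .
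\end{equation}
Such a pair exists if and only if $\gamma_N\le r$.
\end{lem}

\paragraph{Proof.}
For symmetric $Q$, a constant orthogonal change of basis turns $L_0+L_1Q$
into ${\rm diag}(1+G_+,1-G_-)$. Since $b$ has no zeros on $\mathbb T$, the
models in question correspond to the pairs $G_\pm\in\mathbf H^\infty$ with
\[
|1\pm G_\pm|\le r,\qquad G_+\equiv a\pmod b,\qquad
G_+\equiv G_-\pmod{w^Nb}.
\]
By (A), neither function is constant, so the inequalities are strict in
$\mathbb D$. By Lemma~\ref{l1}, the functions
$Z_\pm=\varphi_\beta^{-1}\circ G_\pm$ take values in the two strips.
Congruences are preserved by composition with the conformal map
$\varphi_\beta^{-1}(g)=2\arctan(g\cot\beta)$. So $\xi_\pm=\re Z_\pm$ have the
required properties, by (\ref{orth}).

Conversely, take a pair as in the statement, and let
$Z_\pm=\mathcal H\xi_\pm$. The converse of (\ref{orth}) gives
$Z_+\equiv Z_-\pmod{w^Nb}$, and (\ref{interp}) gives
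$|\re Z_\pm(\lambda_1)|<\beta$. By the maximum principle $Z_\pm$ take values
in the open strips, so the steps above can be reversed.

Finally, $Q\mapsto JQJ$ preserves $\mathcal D_N$ and the cost. By convexity,
$(Q+JQJ)/2$ is optimal whenever $Q$ is. \hfill$\square$

\medskip
Now fix $n\ge1$ and $\beta\in(0,\pi/2)$, and let $t_i$ be as in
Theorem~\ref{t1}. Let $X_+$ be the union of the $n$ disjoint arcs
$|\theta-t_i|<\beta/n$, and let $X_-=X_++\pi$. Then $\pm\cos\theta>0$ on
$X_\pm$, and
\begin{equation}\label{bands}
\int_{X_+}\cos\theta\,d\theta=2\sin\frac\beta n\sum_{i=1}^n\cos t_i
=\frac{2\sin(\beta/n)}{\sin(\pi/2n)} .
\end{equation}
The function $\eta_0=\pi\mathbf 1_{X_+\cup X_-}-2\beta$ has period $\pi/n$
and mean zero. It is therefore orthogonal to all trigonometric polynomials of
degree below $2n$.

\begin{lem}\label{l3}
There is a real even polynomial $P$ of degree at most $2n-2$, positive on
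$[-1,1]$, for which $R(x)=P(x)-|x|$ has these properties.
\begin{enumerate}
\item[(i)] $R(\cos\theta)$ is negative on $X_+\cup X_-$ and positive outside
the closure of this set.
\item[(ii)] $|R(x)|\le Cn^{-3}x^{-2}$ for $0<|x|\le1$ and $n\ge2$, with an
absolute constant $C$.
\item[(iii)] The non-negative function $U=\beta R+\frac\pi2[R]_-$ satisfies
\[
\int_{-\pi}^\pi U(\cos\theta)\,d\theta
=\frac{2\pi\sin(\beta/n)}{\sin(\pi/2n)}-4\beta
=\frac{\kappa(\beta)}{2n^2}+O(n^{-4}),
\]
uniformly in $\beta$, where $\kappa(\beta)=\beta(\pi^2-4\beta^2)/3$.
\end{enumerate}
\end{lem}

\paragraph{Proof.}
Define an even polynomial $W$ of degree $2n$ by
$W(\sin u)=\cos^2\beta-\sin^2nu$. For $t=\sinh u>0$ and $|x|\le1$,
\begin{equation}\label{W}
W(jt)=\cos^2\beta+\sinh^2nu>n^2t^2,\qquad W(x)>-n^2x^2 .
\end{equation}
Set
\[
P(x)=\frac2\pi\int_0^\infty\frac{x^2+t^2W(x)/W(jt)}{x^2+t^2}\,dt .
\]
The numerator vanishes at $x^2=-t^2$, so the integrand is a polynomial in
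$x^2$ of degree at most $n-1$. The integral converges for every real $x$, so
$P$ is such a polynomial too. By (\ref{W}), the integrand is positive for
$|x|\le1$. Also,
\[
R(x)=\frac{2W(x)}\pi\int_0^\infty\frac{t^2\,dt}{(x^2+t^2)W(jt)} .
\]
Thus $R(\cos\theta)$ has the sign of
$\cos^2\beta-\sin^2n(\pi/2-\theta)$, which proves (i). Since $|W(x)|\le1$,
for $n\ge2$ we get
\[
x^2|R(x)|\le\int_0^\infty\frac{\sinh^2u\,\cosh u}{\sinh^2nu}\,du
\le n^{-3}\int_0^\infty\frac{v^2e^{3v/2}}{\sinh^2v}\,dv,
\]
which proves (ii). By (i), $U(\cos\theta)=-\frac12R(\cos\theta)\eta_0$. As
$\eta_0\perp P(\cos\theta)$, the integral in (iii) equals
$\frac12\langle|\cos\theta|,\eta_0\rangle$, and (\ref{bands}) evaluates it.
\hfill$\square$

\subsection{Proof of Theorem~\ref{t1}}
Here $a=cw$, $b=w^2$ and $D=1$, so $\mathcal S_N$ consists of the cosine
polynomials of degree at most $N+1$. Lemma~\ref{l2} applies for every
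$\beta$, because $a(0)=0$. With $s=\cos\theta$, condition (\ref{interp})
reads
\begin{equation}\label{mom}
\langle\xi_+,1\rangle=0,\qquad\langle\xi_+,s\rangle=2\pi c\cot\beta .
\end{equation}
Since $2n-2\le N+1\le2n-1$, we have $P(s)\in\mathcal S_N$ and
$\eta_0\perp\mathcal S_N$.

\paragraph{Step 1.}
Every pair in $\mathcal A_N(\beta)$ satisfies
\[
2\langle\xi_+,s\rangle=\langle\xi_+,s+P(s)\rangle+\langle\xi_-,s-P(s)\rangle .
\]
By Lemma~\ref{l3}, apart from finitely many points, $s+P(s)$ is negative on
$X_-$ and positive elsewhere, while $s-P(s)$ is positive on $X_+$ and
negative elsewhere. Under the pointwise bounds alone, the right side
therefore has the unique maximizer
\[
\xi_+^0=\beta-\pi\mathbf 1_{X_-},\qquad\xi_-^0=-\beta+\pi\mathbf 1_{X_+}.
\]
This pair lies in $\mathcal A_N(\beta)$, because $\xi_-^0-\xi_+^0=\eta_0$.
By (\ref{bands}),
\[
\langle\xi_+^0,1\rangle=0,\qquad
\langle\xi_+^0,s\rangle=\frac{2\pi\sin(\beta/n)}{\sin(\pi/2n)} .
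\]

\paragraph{Step 2.}
The function $\tan\beta\sin(\beta/n)$ increases from $0$ to $\infty$ on
$(0,\pi/2)$, so (\ref{exact}) has exactly one solution. By Step~1, no pair
satisfies (\ref{mom}) when $\beta<\alpha_N$, and $(\xi_+^0,\xi_-^0)$ is the
only one that does when $\beta=\alpha_N$. By Lemma~\ref{l2},
$\gamma_N=1/\cos\alpha_N$, and there is exactly one symmetric optimal model
$Q_N$.

\paragraph{Step 3.}
The analytic function
\[
\delta+\frac1j\log\frac{1-we^{-j(t+\delta)}}{1-we^{-j(t-\delta)}}
\]
has real part $\pi$ on the arc $|\theta-t|<\delta$, and $0$ on the
complementary arc. Summing over the arcs of $X_-$, and using the symmetry of
the $t_i$, gives $\exp(j\mathcal H\xi_+^0)=\rho$. Hence $G_+=G$. Since
$\xi_-^0(\theta)=-\xi_+^0(\theta+\pi)$, we also have $G_-(w)=-G(-w)$. This is
the stated formula for $Q_N$.

\paragraph{Step 4.}
The functions $\xi_\pm^0$ take only the extreme permitted values, so
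$|1\pm G_\pm|=\gamma_N$ on $\mathbb T$. Thus $T_N=L_0+L_1Q_N$ is $\gamma_N$
times a unitary matrix there. Let $Q$ be any optimal model, and let
$T=L_0+L_1Q$. By Step~2, $T_N=(T+JTJ)/2$. A unitary matrix is an extreme
point of the set of contractions, so $T=T_N$ and $Q=Q_N$.

\paragraph{Step 5.}
For $c=0.5$, equation (\ref{exact}) can be written as
\[
\frac4\pi\,\alpha_N\tan\alpha_N
\Big(1+\frac{\pi^2-4\alpha_N^2}{24n^2}+O(n^{-4})\Big)=1 .
\]
So $\alpha_N\to\pi/4$. At $\beta=\pi/4$ the logarithmic derivative of
$\beta\tan\beta$ is $2+4/\pi$, which gives
$\pi/4-\alpha_N\sim\pi^3/(64(\pi+2)n^2)$. The derivative of $1/\cos\beta$ at
that point is $\sqrt2$, and $n\sim N/2$. This proves (\ref{const}).

\subsection{Proof of Theorem~\ref{t2}}
By Theorem~\ref{t3}, $\gamma_N\to\gamma>1$. So for large $N$ the angle
$\alpha_N=\arccos(1/\gamma_N)$ is defined, and it increases to $\alpha$.
Since
\[
\gamma-\gamma_N=(\gamma\tan\alpha+o(1))(\alpha-\alpha_N),
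\]
it suffices to estimate $\alpha-\alpha_N$. By monotonicity, it is enough to
prove (\ref{order}) for large $N$. The points
$a(\lambda_i)=F_\gamma(p(\lambda_i))$ lie in the open lens $\Omega_\gamma$.
Below, $\beta$ ranges over a small neighborhood of $\alpha$, in which
Lemma~\ref{l2} applies.

\paragraph{Step 1: a dual criterion.}
Let $Z_\beta$ be the real polynomial of degree below $m$ with
$Z_\beta\equiv2\arctan(a\cot\beta)\pmod b$. It depends smoothly on $\beta$.
For $s\in\mathcal S_0$ define
\[
f(s,\beta)=\langle s,\re Z_\beta\rangle,\qquad
\varepsilon_N(s,\beta)=
\max_{\mathcal A_N(\beta)}\langle s,\xi_+\rangle-\beta\|s\|_1 .
\]
By (\ref{orth}) and its converse, (\ref{interp}) says that
$\langle\cdot,\xi_+\rangle=f(\cdot,\beta)$ on $\mathcal S_0$. As the pair
ranges over $\mathcal A_N(\beta)$, the functionals
$\langle\cdot,\xi_+\rangle$ fill a compact convex subset of the dual of
$\mathcal S_0$. By separation and Lemma~\ref{l2},
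\begin{equation}\label{crit}
\alpha_N\le\beta\quad\Longleftrightarrow\quad
f(s,\beta)\le\beta\|s\|_1+\varepsilon_N(s,\beta)
\ \text{ for all }s\in\mathcal S_0 .
\end{equation}

To expand $f$, let $Z_*=(4\alpha/\pi)\arctan p$. By (\ref{lens}),
$Z_*\equiv Z_\alpha\pmod b$. Also $\re Z_*=\alpha\sigma$ on $\mathbb T$, so
$f(s,\alpha)=\alpha\langle s,\sigma\rangle$. The function
$\zeta=2\arctan(g\cot\beta)$ satisfies
$\partial\zeta/\partial\beta=-\sin\zeta/(\sin\beta\cos\beta)$. Hence
\[
\frac{\partial Z_\beta}{\partial\beta}\Big|_{\beta=\alpha}\equiv
-\frac{\sin Z_*}{\sin\alpha\cos\alpha}\pmod b .
\]
We have $\sin Z_*\in H^1$, because
$e^{\pm jZ_*}=(V\circ p)^{\pm2\alpha/\pi}$ and $2\alpha/\pi<1$. On
$\mathbb T$, $\re\sin Z_*=\sigma\sin\alpha\cosh\im Z_*$ and
$\omega=1+\gamma\cosh\im Z_*$. Therefore (\ref{orth}) gives
\begin{equation}\label{expand}
f(s,\beta)-\beta\langle s,\sigma\rangle
=(\alpha-\beta)\langle\sigma s,\omega\rangle
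+O\big(\|s\|_1(\alpha-\beta)^2\big).
\end{equation}

\paragraph{Step 2: bounds for $\varepsilon_N$.}
We claim that
\begin{equation}\label{low}
\varepsilon_N(s,\beta)\ge\tfrac12\langle|s|,\eta\rangle
\quad\text{if}\quad\eta\perp\mathcal S_N,\quad-2\beta\le\eta\le\pi-2\beta,
\end{equation}
and that, for every $\tau\in\mathcal S_N$,
\begin{equation}\label{up}
\varepsilon_N(s,\beta)\le\int_{-\pi}^\pi\Big(\beta(\tau-|s|)
+\frac\pi2\big[\tau-|s|\big]_-+\frac\pi2\big[\tau+|s|\big]_-\Big)d\theta .
\end{equation}
For (\ref{low}), replace $\eta$ by its even part. Take
$(\xi_+,\xi_-)=(\beta,\beta+\eta)$ where $s\ge0$, and
$(\xi_+,\xi_-)=(-\beta-\eta,-\beta)$ elsewhere. This pair is in
$\mathcal A_N(\beta)$, and
$2\langle s,\xi_+\rangle=\langle s,\xi_++\xi_-\rangle
=\langle|s|,2\beta+\eta\rangle$. For (\ref{up}), maximize pointwise in
$2\langle s,\xi_+\rangle=\langle\xi_+,s+\tau\rangle+\langle\xi_-,s-\tau\rangle$.

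Using the Hahn--Banach theorem in (\ref{low}), we obtain constants
$c_3,c_4>0$, independent of $N,s,\beta$, with
\begin{equation}\label{equiv}
c_3\dist(|s|,\mathcal S_N)\le\varepsilon_N(s,\beta)
\le c_4\dist(|s|,\mathcal S_N).
\end{equation}

\paragraph{Step 3: two inequalities for $\alpha-\alpha_N$.}
For a fixed $s\in\mathcal C$, (\ref{crit}) and (\ref{expand}) at
$\beta=\alpha_N$ give
\begin{equation}\label{gapup}
(\alpha-\alpha_N)\big(\langle|s|,\omega\rangle+o(1)\big)
\le\varepsilon_N(s,\alpha_N).
\end{equation}
At $\beta_N=\alpha_N-e^{-N}$, the inequality in (\ref{crit}) fails for some
$s_N\in\mathcal S_0$ with $\|s_N\|_1=1$. Hence
\begin{equation}\label{gaplow}
(\alpha-\beta_N)\big(\langle\sigma s_N,\omega\rangle+o(1)\big)\ge
\beta_N\big\||s_N|-\sigma s_N\big\|_1+\varepsilon_N(s_N,\beta_N).
\end{equation}
The left side tends to zero, and both terms on the right are non-negative.
So every limit point of $(s_N)$ belongs to $\mathcal C$. In particular,
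$\mathcal C$ is not empty.

Let $q_0=\pm\prod_{0<\theta_i<\pi}(\cos\theta-\cos\theta_i)$, with the sign
chosen so that $\sigma q_0\ge0$. It has degree $d$. For $s\in\mathcal C$, the
cosine polynomial $Ds$ has a zero of odd order at every $\theta_i$. Thus
$q_0$ divides it, and $d\le m-1$.

\paragraph{Step 4: the upper bound in (\ref{order}).}
Take $s=q_0^{2\ell-1}/D\in\mathcal C$. The function $|q_0|^{2\ell-1}$ is
piecewise smooth and has $2\ell-2$ continuous derivatives. Its derivative of
order $2\ell-1$ has bounded variation. By Jackson's theorem in $L^1$
\cite{Tim}, such a function is within $O(N^{-2\ell})$ of a trigonometric
polynomial of degree $N$, which here can be taken even. Now (\ref{equiv}) and
(\ref{gapup}) give $\alpha-\alpha_N=O(N^{-2\ell})$.

\paragraph{Step 5: the lower bound in (\ref{order}).}
By compactness, it suffices to show that
$\liminf N^{2\ell}(\alpha-\alpha_N)>0$ along each subsequence on which
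$s_N\to s\in\mathcal C$. Put $q_N=Ds_N$ and $q=Ds$. The degree of $q$ is at
most $m-1<(2\ell+1)d$. So $q$ has a zero of order $h\le2\ell-1$ at some
$\theta_i$. By (\ref{gaplow}), (\ref{equiv}) and the triangle inequality,
\begin{equation}\label{distlow}
\alpha-\beta_N\ge c_5\dist(\sigma s_N,\mathcal S_N)
\end{equation}
for large $N$, with a constant $c_5>0$.

Choose a Schwartz function $g$ on $\mathbb R$ whose Fourier transform
vanishes on $[-2,2]$, and for which $\int\sign(u)u^\nu g(u)\,du$ is $0$ for
$0\le\nu<h$ and $1$ for $\nu=h$. This is possible because these $h+1$
functionals are linearly independent on the space of such $g$. Indeed, a
dependence would give a non-zero polynomial multiple of $\sign u$ with
compactly supported Fourier transform. Such a function would be entire, which
it is not.

For periodic $y$, put
$\Lambda_Ny=\int_{\mathbb R}y(\theta)g(N(\theta-\theta_i))\,d\theta$. Then
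$|\Lambda_Ny|\le C\|y\|_1$, and $\Lambda_N$ annihilates the trigonometric
polynomials of degree below $m+N$ once $N\ge m$. Uniformly in $N$ and in
$u\in\mathbb R$,
\[
(\sigma q_N)(\theta_i+u)=\pm\sign(u)\sum_{\nu=0}^h
\frac{q_N^{(\nu)}(\theta_i)}{\nu!}u^\nu+O(|u|^{h+1}).
\]
Therefore
\[
\Lambda_N(\sigma q_N)=\pm\frac{q_N^{(h)}(\theta_i)}{h!}N^{-h-1}+O(N^{-h-2}).
\]
Since $q_N^{(h)}(\theta_i)\to q^{(h)}(\theta_i)\ne0$, the distance in
(\ref{distlow}) is at least a positive multiple of
$N^{-h-1}\ge N^{-2\ell}$ for large $N$. This completes the proof of
(\ref{order}).

\paragraph{Step 6: the upper bound in (\ref{limit}).}
Fix $s\in\mathcal C$ and let $q=Ds$. Write
\[
|q|=\sum_{i=1}^{2d}\mu_i|x_i|+y,\qquad
x_i=\sin\frac{\theta-\theta_i}2,\qquad\mu_i=2|\dot q(\theta_i)| .
\]
The remainder $y$ is even, continuously differentiable and piecewise smooth.
Its $\nu$-th Fourier coefficient is $O(\nu^{-3})$, so its partial Fourier sum
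$y_N$ of degree $N$ satisfies $\|y-y_N\|_1=O(N^{-5/2})$. Apply
Lemma~\ref{l3} with $n=N$ and $\beta=\alpha_N$, and put
\[
\tau=\frac1D\Big(\sum_i\mu_iP(x_i)+y_N\Big).
\]
Each $P(x_i)$ is a trigonometric polynomial of degree below $N$, and the sum
is even. Thus $\tau\in\mathcal S_N$.

Choose disjoint neighborhoods of the $\theta_i$, so small that
$\mu_i|x_i|\le2|q|$ on the $i$-th one. By Lemma~\ref{l3}(ii), up to an error
of norm $o(N^{-2})$ in $L^1$, the function $\tau-|s|$ equals $\mu_iR(x_i)/D$
on the $i$-th neighborhood and vanishes elsewhere. The integrand of
(\ref{up}) is Lipschitz in $\tau$, so we may discard this error. Its third
term then vanishes, because $R(x_i)>-|x_i|$. The first two terms add up to
$\mu_iU(x_i)/D$.

The functions $|x_i|$ and $|\cos\theta|$ have the same distribution. By
Lemma~\ref{l3}(ii) and (iii), the measures $N^2U(x_i)\,d\theta$ converge
weakly to a mass $\kappa(\alpha)/2$ at $\theta_i$. Since
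$\mu_i/D(\theta_i)=2|\dot s(\theta_i)|$, we conclude that
\[
\limsup N^2\varepsilon_N(s,\alpha_N)\le\kappa(\alpha)\sum_i|\dot s(\theta_i)| .
\]
By (\ref{gapup}), the upper limit in (\ref{limit}) is at most the right side.
The minimum there is attained, since $\{s\in\mathcal C:\ \|s\|_1=1\}$ is
compact.

\paragraph{Step 7: the lower bound in (\ref{limit}).}
Take a subsequence that realizes $\liminf N^2(\alpha-\alpha_N)$ and on which
$s_N\to s\in\mathcal C$. Every simple zero of $s$ is one of the $\theta_i$,
and is the limit of simple zeros $\theta_{i,N}$ of $s_N$. Passing to a
further subsequence, assume that each $e^{jN\theta_{i,N}}$ converges.

By a theorem of Cantor and Phelps \cite{CP}, a finite Blaschke product can
take any prescribed unimodular values at finitely many distinct points of
$\mathbb T$. So there is a fixed finite Blaschke product $\Theta$, divisible
by $B$, such that
\[
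e^{j\Phi_N(\theta)}=e^{jN\theta}\Theta(e^{j\theta})
\quad\text{satisfies}\quad e^{j\Phi_N(\theta_{i,N})}\to1
\]
for each of these $i$. Here $\Phi_N(\theta)-N\theta$ is a fixed smooth real
function.

Let $\psi$ be the $2\pi$-periodic function equal to $\pi-2\beta_N$ for
$|u-\pi|<2\beta_N$, and to $-2\beta_N$ on the rest of the period. Its mean is
zero. Thus $\eta=\psi\circ\Phi_N$ is the real part of
$(\mathcal H\psi)\circ(w^N\Theta)\equiv0\pmod{w^Nb}$. By (\ref{orth}), $\eta$
is admissible in (\ref{low}). The periodic second antiderivative of $\psi$
with mean zero is
\[
\psi_2(u)=2\sum_{\nu\ge1}(-1)^{\nu+1}\frac{\sin2\nu\beta_N}{\nu^3}\cos\nu u,
\qquad\psi_2(0)=\kappa(\beta_N).
\]
The second distributional derivative of $|s_N|$ is the measure
\[
dM_N=\sign(s_N)\,\ddot s_N\,d\theta+2\sum_{s_N(t)=0}|\dot s_N(t)|\,\delta_t .
\]
Its total variation is bounded uniformly in $N$, since $s_N$ has fewer than
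$2m$ zeros. Two integrations by parts over a period give
\[
\langle|s_N|,\eta\rangle=\int\psi_2(\Phi_N)\,
d\Big(\frac1{\dot\Phi_N}\frac d{d\theta}\frac{|s_N|}{\dot\Phi_N}\Big)
=\frac1{N^2}\int\psi_2(\Phi_N)\,dM_N+O(N^{-3}).
\]
The densities $\sign(s_N)\ddot s_N$ converge in $L^1$, so their contribution
to the last integral tends to zero by the Riemann--Lebesgue lemma. The zeros
of $s_N$ other than the $\theta_{i,N}$ accumulate only at multiple zeros of
$s$, so their masses tend to zero. Hence, by (\ref{low}),
\[
N^2\varepsilon_N(s_N,\beta_N)\ge\kappa(\alpha)\sum_i|\dot s(\theta_i)|+o(1).
\]
Substituting this into (\ref{gaplow}) completes the proof of (\ref{limit}).

\subsection{Proof of Theorem~\ref{t3}}
We average an optimal $Q\in\mathcal D_N$ over nearby frequencies. Because
$L_1$ and $L_2$ vary with frequency, a direct estimate of the loss is only
$O(N^{-1})$. The first order term will be absorbed by what the averaging
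gains through strict convexity. All constants below depend only on
$L_0,L_1,L_2$.

\paragraph{Step 1.}
By (\ref{wp}) and $\gamma_N\le\|L_0\|_\infty$, we have $\|Q\|_\infty\le C$.
Let $t$ be a random angle with the Fej\'er--Korovkin density, proportional to
\[
\Big|\sum_{\nu=1}^N\sin\frac{\pi\nu}{N+1}\,e^{j\nu t}\Big|^2 .
\]
This is an even trigonometric polynomial of degree $N-1$, and
$\mathbf E\cos t=\cos\frac\pi{N+1}$. With $z=e^{jt}-1$ and
$\epsilon^2=\mathbf E|z|^2$, we have $\epsilon\le\pi/N$ and
$|\mathbf Ez|=\epsilon^2/2$. The average $\bar Q(w)=\mathbf E\,Q(we^{jt})$ is
a real polynomial of degree less than $N$. It is diagonal, because the first
$N$ Taylor coefficients of $Q$ are.

\paragraph{Step 2.}
Fix $w\in\mathbb T$. Put $\bar T=(L_0+L_1\bar QL_2)(w)$ and, for almost all
$t$,
\[
T_t=(L_0+L_1QL_2)(we^{jt}),\qquad\Delta_t=Q(we^{jt})-\bar Q(w).
\]
Then $\mathbf E\Delta_t=0$. Writing $L_i$ for $L_i(w)$ and $K_i$ for
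$w\dot L_i(w)$, we have
\begin{equation}\label{taylor}
T_t=\bar T+L_1\Delta_tL_2+z\,(K+K_1\Delta_tL_2+L_1\Delta_tK_2)+O(|z|^2),
\end{equation}
where $K=K_0+K_1\bar Q(w)L_2+L_1\bar Q(w)K_2$ is bounded and does not depend
on $t$.

Choose unit vectors $u,v$ with $u'\bar Tv=\sigma_{\max}(\bar T)$, and let
$g=\gamma_N-\re\mathbf E\,u'T_tv\ge0$. Since
$\sigma_{\max}(T_t)\le\gamma_N$,
\[
\mathbf E|T_tv-\gamma_Nu|^2\le2\gamma_Ng,\qquad
\mathbf E|T_t'u-\gamma_Nv|^2\le2\gamma_Ng .
\]
The random vector $L_1\Delta_tL_2v$ has mean zero, so adding the constant
$\bar Tv-\gamma_Nu$ cannot decrease its root mean square. By (\ref{taylor}),
that root mean square is at most $\sqrt{2\gamma_Ng}+C\epsilon$. The same
bound holds for $u'L_1\Delta_tL_2$. By (\ref{wp}), the outer factor can be
removed in each case:
\[
\big(\mathbf E|\Delta_tL_2v|^2\big)^{1/2}
+\big(\mathbf E|u'L_1\Delta_t|^2\big)^{1/2}\le C(\sqrt g+\epsilon).
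\]

\paragraph{Step 3.}
Take expectations in (\ref{taylor}) and apply the Cauchy--Schwarz inequality:
\[
\sigma_{\max}(\bar T)-\gamma_N+g=\re u'(\bar T-\mathbf ET_t)v
\le C\epsilon^2+C\epsilon(\sqrt g+\epsilon)\le g+C_1\epsilon^2 .
\]
Hence $\sigma_{\max}(\bar T)\le\gamma_N+C_1\pi^2N^{-2}$ for every
$w\in\mathbb T$. The other inequalities of the theorem follow from
$\bar Q\in\mathcal D\subset\mathcal D_N$.

\end{document}
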